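# Learning Order Constancy in Over-parameterized Linear Models, and its Breakdown with Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of different architectures tend to learn examples in the same order. Hacohen and Weinshall explain this by the Principal Components bias of wide deep linear networks, under which depth only rescales time. We determine how far this explanation extends over the whole course of training, in their model and from their initialization. With three classes it can fail completely. Given one order of examples for each depth $2,\dots,N$, we construct a single training set on which every depth learns in its own prescribed order. Forgetting can be prescribed as well, and the stages can be made arbitrarily long without reducing the margin. With two classes no such example exists. On every centered training set, every long stage of training comes close to a PCA solution that the other depths also approach.

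## 1. Introduction

Neural networks trained on the same data tend to learn its examples in the same order, even when their architectures differ (Hacohen et al., 2020). Hacohen and Weinshall (2022) call this *Learning Order Constancy* (LOC), and trace it to the *Principal Components bias* (PC-bias). They prove that early in training, a wide linear network with $L$ layers and step size $\mu$ multiplies its error along the $j$-th principal component by $1-\mu Ld_j$ at each step, where $d_j$ is the corresponding eigenvalue. In this law depth only rescales time, so all depths share one learning order. They further argue that the bias persists throughout training, and that it fully accounts for LOC in deep linear networks.

We ask whether the independence of depth survives beyond the early phase. In Section 3 we describe the wide network at all times, and compute when it learns each of several well separated components.

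In Section 4 we give the main result. With three classes, the learning orders of different depths are subject to **no constraint at all**. For any family of orders, one for each depth up to $N$, there is a training set that realizes all of them. The disagreement is not caused by near ties, since each intermediate stage is held with a fixed margin for as long as we wish.

In Section 5 we show that three is the smallest possible number of classes. With two classes and centered data, all depths shadow the same sequence of PCA solutions, with constants independent of the data and of its dimension. Well separated learning orders must then coincide.

Section 6 draws three further conclusions.

**(i) Accessibility.** Two depths can rank examples by accessibility in opposite ways, although independent runs of either depth agree with each other.

**(ii) Early stopping.** With two classes, every window of logarithmic length $C/\varepsilon^2$ contains a stopping time that reproduces PCA up to error $\varepsilon$. This dependence on $\varepsilon$ is optimal.

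**(iii) Centering.** Without centering, the counterexample exists even with two classes.

## 2. Scientific Background and Previous Work

### 2.1 Deep Linear Networks

Saxe et al. (2014) showed that on whitened data, suitably initialized linear networks learn modes in the order of the singular values of the input-output correlation. Gidel et al. (2019) extended this to input covariances that are compatible with the correlation. Gissin et al. (2020) showed that depth makes such incremental learning more pronounced. It is therefore known that the labels can override the order of the principal components. These works concern the order of modes in a given network, and do not prescribe different orders to different depths on the same data.

The initialization of Hacohen and Weinshall is equivalent to the maximal update parametrization of Yang and Hu (2021). Chizat et al. (2022) identified its wide limit with a deterministic infinite linear network, giving proofs for three layers and one output, and an outline for more layers. We use their idea, and include a proof for the general case. Bordelon and Pehlevan (2025) give a mean field description of such networks. Tu et al. (2024) give an explicit formula for two layers, which contains the two-layer case of our Lemma 9. We also use the standard balancedness argument (Arora et al., 2018, 2019; Du et al., 2018).

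The work closest to our positive result is that of Watanabe et al. (2026). For one output and power-law data, they reparametrize time by a power of the norm of the predictor. They show that the loss then decays with an exponent that does not depend on depth. We use an equivalent change of time, but we compare the outputs of the networks, for arbitrary spectra and labels. Our main theorem shows that with a second output direction, no change of time can reconcile different depths.

### 2.2 The Order of Examples

The order in which individual examples are learned and forgotten has mostly been studied empirically (Toneva et al., 2019; Hacohen et al., 2020). Gusev et al. (2026) study non-monotone accuracy at vanishing initialization. For one layer, the relation between early stopping and spectral truncation is classical (Yao et al., 2007). We know of no earlier result that determines which combinations of example orders can occur across depths.

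## 3. Theoretical Analysis

### 3.1 Notations and Definitions

The training set consists of $n$ points $x_i\in\mathbb R^q$ with labels $y_i\in\{1,\dots,K\}$. The points are the columns of $X$, and the one-hot labels are the columns of $Y$. The set is *centered* if $\sum_ix_i=0$. We work in principal coordinates and discard directions of zero variance, so that $\frac1nXX^\top=D=\operatorname{diag}(d_1,\dots,d_q)$ with $d_1\ge\dots\ge d_q>0$.

The network computes $W=W_L\cdots W_1$. Its hidden layers have width $m$, and all weights are initialized independently from $\mathcal N(0,1/m)$. These are the variances of the STD initialization of Hacohen and Weinshall. Training is by gradient descent with step size $\mu$ on $\frac1{2n}\|WX-Y\|_F^2$.

Let $\|W\|_D^2=\operatorname{tr}(WDW^\top)$, the mean squared output over the training set. Up to an additive constant, the loss and its gradient are
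$$\mathcal E(W)=\tfrac12\|W-W^*\|_D^2,\qquad G=(W-W^*)D,\qquad\text{where } W^*=\tfrac1nYX^\top D^{-1}.$$
Since $W^*X$ is an orthogonal projection of $Y$, we have $\|W^*\|_D\le1$. The *margin* of example $i$ is $(Wx_i)_{y_i}-\max_{c\ne y_i}(Wx_i)_c$.

**Definition 1 (PCA solution).** For $0\le P\le q$, the matrix $W^{[P]}$ keeps the first $P$ columns of $W^*$ and has zeros elsewhere.

**Definition 2 (History).** A *history* of examples $1,\dots,r$ is a sequence of subsets $\emptyset=J_0,J_1,\dots,J_p=\{1,\dots,r\}$. An *order* is a history that adds one example at a time. A network *follows* a history with margin $\gamma$ and separation $R>1$ if there are times $t_0,\dots,t_p>0$, with $t_{k+1}\ge Rt_k$, such that:

- (a) During $[t_k,Rt_k]$, the examples in $J_k$ have margin at least $\gamma$, and the rest of $1,\dots,r$ have margin at most $-\gamma$.
- (b) An example that belongs to both or to neither of $J_k,J_{k+1}$ keeps its bound throughout $[t_k,t_{k+1}]$.
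- (c) All $r$ margins are at most $\gamma/4$ before $t_0$, and at least $\gamma$ after $t_p$.

A history thus describes the entire run.

### 3.2 The Dynamics of Wide Networks

We measure time by $t=\mu k$, where $k$ is the number of steps. Wide networks with small steps follow a deterministic curve.

**Proposition 3.** *For every training set and every $L\ge2$ there is a deterministic curve $W(t)$, with $W(0)=0$, that has the following properties.*

1. *For all $T,\varepsilon,\delta>0$ there are $\hat m,\hat\mu$ such that, when $m\ge\hat m$ and $\mu\le\hat\mu$, with probability at least $1-\delta$ the $k$-th iterate is within $\varepsilon$ of $W(\mu k)$ for all $k\le T/\mu$.*
2. *Suppose that each column of $W^*$ is a multiple of an assigned member of an orthonormal family in $\mathbb R^K$. Then the same holds for $W(t)$. The columns assigned to one member evolve as a single-output network of depth $L$ trained on those coordinates alone.*

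The proof is in Appendix A.1. From now on, "the network of depth $L$" means this curve. By part 1, our conclusions transfer to finite networks on any finite horizon, with arbitrarily small error. We also let depth 1 denote the curve
$$W(t)=W^*(I-e^{-tD}),\tag{1}$$
which is the PC-bias law up to a rescaling of time.

The *gradient scale matrices* of Hacohen and Weinshall are
$$A_l=(W_L\cdots W_{l+1})(W_L\cdots W_{l+1})^\top,\qquad B_l=(W_l\cdots W_1)^\top(W_l\cdots W_1).$$
They govern the dynamics through $\dot W=-\sum_{l=1}^LA_lGB_{l-1}$. Over long horizons they can be far from the identity. With a single output, however, their combined effect is a scalar speed times a well conditioned matrix. In that case we write $w,w^*,g\in\mathbb R^q$ for $W,W^*,G$.

**Proposition 4.** *A single-output network satisfies $\dot w=-A_1Hg$, where $H(t)$ is symmetric and*
$$I\preceq H\preceq CI,\qquad A_1\ge1,\qquad C^{-1}\le\frac{A_1}{(1+|w|)^{2-2/L}}\le C.\tag{2}$$
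*The constant $C$ depends only on $L$.*

The proof is in Appendix B.1. We call $\tau(t)=\int_0^tA_1$ the *clock* of the network, and use a prime for $d/d\tau$. Then $w'=-Hg$, and $-\mathcal E'=g^\top Hg$ dominates both $|g|^2$ and $|w'|^2/C$. Since $\mathcal E(0)\le\frac12$,
$$\int_0^\infty|g|^2d\tau\le\tfrac12,\qquad\int_0^\infty|w'|^2d\tau\le C,\qquad|w|^2\le C\tau.\tag{3}$$

### 3.3 Weight Evolution Along a Chain

Consider principal components that are equally correlated with the label but have widely separated eigenvalues. We call them a *chain*. They are learned one after another, and each one increases the speed at which the next is learned. The size of this increase depends on depth, which the following statement makes precise.

**Proposition 5.** *Fix $L\ge2$, exponents $0=\lambda_0<\lambda_1<\dots<\lambda_q$, and $0<\eta\le q^{-1/2}$. Consider the single-output network with $w_j^*=\Lambda^{\lambda_j}$ and $d_j=\eta^2\Lambda^{-2\lambda_j}$. Put $u_j=w_j/w_j^*$, $\xi=\frac L2\log_\Lambda t$, and*
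$$\pi_j=\max_{i\le j}\Big[\lambda_{i-1}+\tfrac L2(\lambda_i-\lambda_{i-1})\Big].$$
*For every $\delta>0$, the following hold uniformly in $t$ as $\Lambda\to\infty$:*

- *$u_j=o(1)$ when $\xi\le\pi_j-\delta$;*
- *$u_j=1+o(1)$ when $\xi\ge\pi_j+\delta$;*
- *$-o(1)\le u_j\le1+o(1)$ at all times.*

We call $\pi_j$ the *position* of component $j$.

**Proof sketch.** While component $j$ is waiting, $|w|\approx w_{j-1}^*$ and $|g|\approx1/w_j^*$. The norm starts to grow at clock value $w_{j-1}^*w_j^*$, and the rest of the transition takes comparable time. Dividing by the speed in (2) gives the waiting time. See Appendix B.2.

## 4. Learning Order: Three Classes

Centered data with three classes has two output directions, and can therefore carry two independent chains. Each chain obeys the PC-bias at every depth, but the way they interleave depends on depth. This freedom is enough to give each depth an arbitrary history.

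**Theorem 6.** *Let $N\ge2$, and let $y_1,\dots,y_r\in\{1,2,3\}$ be any labels. For each $L\in\{2,\dots,N\}$, let $J_{L,0},\dots,J_{L,p}$ be any history of $1,\dots,r$. There are $q=O(N^3(N+p))$ and $\gamma\ge1/\operatorname{poly}(N,p,r)$ such that the following holds for every $R>1$.*

*There is a centered three-class training set in $\mathbb R^q$, consisting of $r$ examples with the given labels and $2q+3$ auxiliary examples, on which the network of each depth $L\in\{2,\dots,N\}$ follows $J_{L,0},\dots,J_{L,p}$ with margin $\gamma$ and separation $R$.*

The margin does not depend on $R$. The number of auxiliary examples does not depend on $r$, so by repeating the prescribed examples we can make them an arbitrarily large fraction of the training set.

**Proof sketch.** The first chain, the *tape*, has closely spaced exponents, so its positions hardly depend on depth. It contains one block of components for each depth, and block $L$ encodes the history prescribed for depth $L$. The second chain, the *counter*, has large gaps, chosen so that each depth stalls at a different gap.

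An example receives one vote from every learned counter component and one from every completed block. It is classified correctly when it has more than $N-\frac32$ votes. While depth $L$ passes through block $L$, it has learned $N-L$ counter components and completed $L-2$ blocks. These give $N-2$ votes, so block $L$ decides the outcome. Earlier blocks are passed with too few votes to matter, and later ones with too many. The full proof is in Appendix B.3.

At depth 2 we have $\pi_j=\lambda_j$, so the components are learned in the order of their eigenvalues. On this training set, law (1) therefore predicts the history of depth 2 for every depth, whereas the deeper networks follow unrelated histories.

## 5. Learning Order: Two Classes

With two classes and centered data there is only one output direction. In its own clock, every network then stays near the same path of PCA solutions. Let $P(\tau)$ be the number of eigenvalues $d_j\ge1/\tau$.

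**Theorem 7.** *For every $N$ there is a constant $C_N$ such that the following holds for every centered two-class training set and every depth $1\le L\le N$.*

1. *With $W$ read at clock value $\tau$,*
$$\int_0^\infty\big\|W-W^{[P(\tau)]}\big\|_D^2\,\frac{d\tau}\tau\le C_N.$$
2. *Let $t>0$, $0<\varepsilon\le1$ and $R\ge e^{C_N/\varepsilon^2}$. There are a time $s\in[t,Rt]$ and a rank $P$ such that $\|W(s)-W^{[P]}\|_D\le\varepsilon$, and such that the network of every depth up to $N$ also comes within $\varepsilon$ of $W^{[P]}$.*

**Proof sketch.** The squared error on the leading components is at most $\tau|g|^2$, and on the others at most $|w|^2/\tau$. The first is integrable against $d\tau/\tau$ by (3), and the second by Hardy's inequality. Part 2 also requires treating windows in which the clock advances slowly. See Appendix B.4.

It follows that Theorem 6 has no analogue with two classes.

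**Corollary 8.** *Suppose that on a centered two-class training set of size $n$, two networks of depth at most $N$ follow orders of the same examples, with margin $\gamma\le1$ and separation $R\ge e^{36C_Nn/\gamma^2}$. Then the two orders are equal.*

## 6. Learning Order: Further Implications

**Accessibility.** Hacohen and Weinshall measure LOC by *accessibility*, the fraction of training during which an example is classified correctly. Suppose that a network follows an order with $R>2$ and is trained beyond $t_p$. Its $k$-th example is misclassified for a total time between $Rt_{k-1}-t_0$ and $t_k$, so accessibility strictly decreases along the order. By Theorem 6, the rank correlation between two depths can be $-1$ on the prescribed examples. Between independent runs of one depth it is $+1$ with high probability, by Proposition 3.

**Early stopping.** Theorem 7 relates early stopping to PCA at every depth, and its exponent $1/\varepsilon^2$ cannot be improved. Label the cube $\{\pm1\}^q$ by its first coordinate, rotate the first axis to $(1,\dots,1)/\sqrt q$, and rescale the coordinates so that $d_j=2^{-j}$. For each $t\in[1,2^q]$, some $j$ has $d_jt\in[\frac12,1]$. Throughout this window, the curve (1) is therefore more than $1/(4\sqrt q)$ away from every PCA solution.

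**Centering.** Two one-hot outputs on uncentered data provide two output directions. The proof of Theorem 6 then applies with the coordinate vectors of $\mathbb R^2$ as these directions, and with no third class to suppress. Corollary 8 is therefore false without centering.

## 7. Summary and Discussion

The PC-bias law implies that depth does not affect the learning order. Over the whole course of training, a coarse form of this conclusion holds for every centered two-class problem. With three classes the orders of different depths can be arbitrary, so an explanation of LOC in multi-class problems must use further properties of the data or of the training regime.

The counterexample is a worst case. Its eigenvalues span many orders of magnitude, and its covariance is set by the auxiliary examples. The width and step size needed to observe it depend on the training set. The positive result makes no claim about states that are held only briefly. Both results concern the square loss.

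## References

- G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
- B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization: data, width, depth, and hyperparameter transfer. ICML, 2025.
- L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980, 2022.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- G. Gidel, F. Bach, S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. NeurIPS, 2019.
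- D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: how incremental learning drives generalization. ICLR, 2020.
- Y. Gusev, E. Golikov, D. Yarotsky. The accuracy well: nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439, 2026.
- G. Hacohen, L. Choshen, D. Weinshall. Let's agree to agree: neural networks share classification order on real datasets. ICML, 2020.
- G. Hacohen, D. Weinshall. Principal components bias in over-parameterized linear models, and its manifestation in deep neural networks. JMLR 23, 2022.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- M. Toneva et al. An empirical study of example forgetting during deep neural network learning. ICLR, 2019.
- Z. Tu, S. Aranguri, A. Jacot. Mixed dynamics in linear networks: unifying the lazy and active regimes. NeurIPS, 2024.
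- D. Voiculescu. Limit laws for random matrices and free products. Inventiones Mathematicae 104, 1991.
- T. Watanabe, R. Karakida, J. Teramae. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514, 2026.
- G. Yang, E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. ICML, 2021.
- Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. Constructive Approximation 26, 2007.

## Appendix A. Random Matrices and the Wide Limit

### A.1 Proof of Proposition 3

We use asymptotic freeness in the following form (Voiculescu, 1991; for real entries see Anderson et al., 2010, Section 5.4). Let $\omega$ be a fixed word in independent $m\times m$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries and their transposes. Then $\frac1m\operatorname{tr}\omega$ converges in probability to the number of non-crossing pairings of the letters of $\omega$ in which each matrix is paired with its transpose.

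**The infinite network.** Let $\mathcal H_0=\mathbb R^q$ and $\mathcal H_L=\mathbb R^K$. A *walk* starts at an input coordinate (level $0$) or an output coordinate (level $L$). It moves by steps of $\pm1$, and after its start it stays within levels $1,\dots,L-1$. For $0<l<L$, let $\mathcal H_l$ be the Hilbert space whose orthonormal basis is the set of walks that end at level $l$.

For such $l$, let $S_l:\mathcal H_{l-1}\to\mathcal H_l$ and $T_l:\mathcal H_{l+1}\to\mathcal H_l$ append one step. They are isometries with orthogonal ranges. Put $S_L=0$, $T_0=0$, and
$$W_l=S_l+T_{l-1}^\top+\Delta_l,\qquad h_l=W_l\cdots W_1,\qquad b_l=(W_L\cdots W_{l+1})^\top,$$
with $h_0=I$ and $b_L=I$. The Hilbert–Schmidt operators $\Delta_l$ start at zero and follow the gradient flow
$$\dot\Delta_l=-b_lGh_{l-1}^\top.\tag{4}$$
We define $W(t)=h_L(t)$. Since $T_l^\top S_l=0$, we have $W(0)=0$.

**Reduction to finitely many steps.** With probability tending to one, all initial matrices have operator norm at most 3. On this event the initial loss is bounded independently of $m$. For finite and infinite networks alike, the energy identity of gradient flow gives $\sum_l\|\Delta_l(t)\|_F^2\le t\,\mathcal E(0)$.

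The flow therefore exists for all time. On $[0,T]$ it stays in a ball near which the gradient is bounded and Lipschitz in Frobenius norm, with constants independent of $m$. By the usual error bound for Euler's method, gradient descent stays within $O(\mu)$ of the flow, uniformly in $m\le\infty$. Comparing each run with a run of one fixed small step size, it suffices to prove convergence as $m\to\infty$ after a fixed number of steps of fixed size.

**Convergence.** By induction on the number of steps, each weight matrix is a sum of products of the initial matrices, $D$, $W^*$ and their transposes. The formula does not depend on $m$. Cut each product wherever it passes through the input or the output space. This expresses $W$ as a fixed polynomial in the entries of finitely many matrices $E^\top\omega E'$. Here $E,E'\in\{W_1(0),W_L(0)^\top\}$, and $\omega$ is a word in the other initial matrices and their transposes.

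The matrices $E,E'$ are independent of $\omega$. By Chebyshev's inequality, $E^\top\omega E'$ is asymptotic in probability to $\frac1m\operatorname{tr}(\omega)I$ if $E=E'$, and to $0$ otherwise.

In the infinite network, each letter of $\omega$ is the sum of an operator that appends a step and one that deletes the last step. No letter changes the starting point or the first step. A term in the expansion of $E^\top\omega E'$ survives exactly when the starting points agree and every appended step is later deleted by the transposed letter, in nested fashion. These terms correspond to the non-crossing pairings above, which proves part 1.

**Splitting.** The initialization is invariant under rotations of $\mathbb R^K$, so we may take the orthonormal family to consist of output coordinates. Group each output coordinate with its assigned input coordinates, and sort walks by the group of their starting point. The initial operators, $D$ and $W^*$ are block diagonal for this decomposition. The direct sum of the flows of the blocks solves (4), and uniqueness gives part 2. ∎

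### A.2 A Lower Bound on the Gradient Scale Matrices

**Lemma 9.** *In the infinite network, $A_l=b_l^\top b_l\succeq I$ for $1\le l\le L$ and all $t$.*

**Proof.** Let $M_l$ be the operator on $\mathcal H_l$ that multiplies a walk by its starting level minus $l$. Then $M_0=0$ and $M_L=0$. For $0<l<L$ the eigenvalues of $M_l$ are $-l$ and $L-l$, and
$$M_lS_l=S_l(M_{l-1}-I),\qquad M_lT_l=T_l(M_{l+1}+I).$$
For $0<l<L$ define $U_l=I-(\Delta_lS_l^\top-\Delta_{l+1}^\top T_l^\top)M_l$. Then
$$U_lS_l=S_l+\Delta_l(I-M_{l-1}),\qquad U_lT_l=T_l+\Delta_{l+1}^\top(I+M_{l+1}).\tag{5}$$

Regard $G(t)$ as given, and consider the auxiliary system
$$\dot\Delta_l=-\tilde b_lG\tilde h_{l-1}^\top,\qquad\tilde h_l=U_lS_l\tilde h_{l-1},\qquad\tilde b_l=U_lT_l\tilde b_{l+1},$$
with $\tilde h_0=I$, $\tilde b_L=I$ and $\Delta_l(0)=0$. We show that its solution solves (4).

Along this system,
$$\dot U_l=U_l(\Gamma_l-\Gamma_l^\top)M_l,\qquad\text{where }\Gamma_l=T_l\tilde b_{l+1}G\tilde h_{l-1}^\top S_l^\top.$$
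Hence $U_l$ is invertible and $U_lM_l^{-1}U_l^\top$ is constant. Therefore
$$U_l^{-1}=M_l^{-1}U_l^\top M_l=I-(S_l\Delta_l^\top-T_l\Delta_{l+1})M_l.\tag{6}$$
Apply $T_l^\top$ to $U_l^{-1}\tilde h_l=S_l\tilde h_{l-1}$, and $S_l^\top$ to $U_l^{-1}\tilde b_l=T_l\tilde b_{l+1}$. This gives
$$T_l^\top\tilde h_l=-\Delta_{l+1}M_l\tilde h_l,\qquad S_l^\top\tilde b_l=\Delta_l^\top M_l\tilde b_l.$$
The first identity holds trivially for $l=0$, and the second for $l=L$. Together with (5), they yield $W_l\tilde h_{l-1}=\tilde h_l$ and $W_{l+1}^\top\tilde b_{l+1}=\tilde b_l$ for $0<l<L$. Thus $\tilde h_l=h_l$ and $\tilde b_l=b_l$. By uniqueness the auxiliary solution is the solution of (4), and in particular it exists for all time.

By (6), $U_l^\top M_lU_l=M_l$. Hence $b_l^\top M_lb_l=b_{l+1}^\top(M_{l+1}+I)b_{l+1}$, and so $b_l^\top M_lb_l=\sum_{j>l}A_j$. Since $M_l\preceq(L-l)I$, we obtain $A_l\succeq\frac1{L-l}\sum_{j>l}A_j$. Downward induction from $A_L=I$ completes the proof. ∎

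## Appendix B. Supplementary Proofs

### B.1 Proof of Proposition 4

For $L=1$ we have $A_1=1$ and $H=I$. Let $L\ge2$, with all constants depending only on $L$. Put $s=\|W_L\|^2=A_{L-1}$. By Lemma 9, $s\ge1$ and $A_1\ge1$.

The operators $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are constant under (4). They have norm at most 4, because $\|W_l(0)\|\le2$. Hence $\|W_l\|^2\le s+4L=O(s)$, and
$$(W_lW_l^\top)^k=(W_{l+1}^\top W_{l+1})^k+O(s^{k-1})\qquad(1\le k\le L).$$
Induction on $l\ge j$ gives
$$(W_l\cdots W_j)(W_l\cdots W_j)^\top=(W_lW_l^\top)^{l-j+1}+O(s^{l-j}).$$
Taking $l=L$ and $j=2,1$, we get $A_1=s^{L-1}+O(s^{L-2})$ and $|w|^2=s^L+O(s^{L-1})$. Since $A_1\ge1$ and $s\ge1$, it follows that $A_1\asymp s^{L-1}$ and $(1+|w|)^2\asymp s^L$.

Finally, $A_1H=\sum_lA_lB_{l-1}$ is a sum of positive semidefinite matrices of norm $O(s^{L-1})$, and its first term is $A_1I$. ∎

### B.2 Proof of Proposition 5

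Here $\lesssim$ hides factors that do not depend on $\Lambda$. Put
$$a_j=\Lambda^{\lambda_j},\qquad\ell=\log\Lambda,\qquad\sigma_j=a_{j-1}a_j,\qquad\tau_j=a_j^2\ell^2.$$
For large $\Lambda$ we have $\tau_{j-1}<\sigma_j<\tau_j$. Let $E_j=\frac{\eta^2}2\sum_{i\le j}(1-u_i)^2$ be the loss on the first $j$ components, and split $g=g_{\le j}+g_{>j}$ accordingly. With $d_{q+1}=0$, we have $|g_{>j}|^2\le2d_{j+1}\mathcal E\le d_{j+1}$ and $|g_{\le j}|^2\ge2d_jE_j$. By (2),
$$E_j'\le-|g_{\le j}|^2+C|g_{\le j}||g_{>j}|\le-\tfrac12|g_{\le j}|^2+C^2d_{j+1}\le-d_jE_j+C^2d_{j+1}.\tag{7}$$

**Step 1: the transitions on the clock.** For $\tau\le\sigma_j$, (3) gives $|u_j|\lesssim\sqrt{\sigma_j}/a_j=o(1)$.

The factor $e^{-d_j\tau_j}=e^{-\eta^2\ell^2}$ is smaller than every power of $\Lambda$. For $\tau\ge\tau_j$, (7) therefore gives $E_j\lesssim a_j^2/a_{j+1}^2$ if $j<q$, and $E_q=o(1)$. In both cases $u_j=1+o(1)$.

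On $[\sigma_j,\tau_j]$ these two facts, applied to the other components, give
$$\mathcal E=\tfrac{\eta^2}2\big[(1-u_j)^2+q-j\big]+o(1).$$
Since $\mathcal E$ decreases, $(1-u_j)^2$ increases by at most $o(1)$ between any two points of this interval. It starts at $1+o(1)$, so $u_j\ge-o(1)$. If $u_j$ ever reaches 1, it then stays within $o(1)$ of 1, so $u_j\le1+o(1)$.

It remains to show that the times $t(\sigma_j)$ and $t(\tau_j)$ are both $\Lambda^{2\pi_j/L+o(1)}$. Put $\theta_j=a_ja_{j-1}^{2/L-1}$, so that $\max_{i\le j}\theta_i=\Lambda^{2\pi_j/L}$.

**Step 2: lower bound on the time.** Integrate the middle bound in (7) for the index $j-1$. For $j=1$ use $|g|^2\le d_1$ instead. This gives
$$\int_{\tau_{j-1}}^{\sigma_j}|g|^2d\tau\lesssim E_{j-1}(\tau_{j-1})+d_j\sigma_j\lesssim a_{j-1}/a_j.$$
By Cauchy–Schwarz, $w$ moves by $O(a_{j-1})$ on this interval. By (3), $|w|\lesssim a_{j-1}\ell$ before it. Thus $1+|w|\lesssim a_{j-1}\ell$ on $[0,\sigma_j]$, and (2) gives
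$$t(\sigma_j)\gtrsim\sigma_j(a_{j-1}\ell)^{2/L-2}\ge\theta_j/\ell^2.$$
As $t(\cdot)$ is increasing, $t(\sigma_j)\gtrsim\max_{i\le j}\theta_i/\ell^2$.

**Step 3: upper bound on the time.** By (3) and Step 1, $E_j(\tau_{j-1})\le\frac{\eta^2}2+O(a_{j-1}\ell/a_j)$. At clock value $\tau_{j-1}+s$, (7) gives
$$\tfrac{\eta^2}2(1-2u_j)\le E_j\le E_j(\tau_{j-1})e^{-d_js}+o(1)\,(1-e^{-d_js}).$$
Hence $w_j\ge\frac{a_j}3(1-e^{-d_js})-O(a_{j-1}\ell)$.

For $s\le\tau_j$ we have $1-e^{-d_js}\gtrsim d_js/\ell^2$. Also $1+|w|\gtrsim a_{j-1}$, by Step 1 if $j>1$ and trivially if $j=1$. Combining these bounds gives $1+|w|\gtrsim\ell^{-3}(a_{j-1}+s/a_j)$. Since $L\ge2$, (2) gives $A_1\gtrsim a_{j-1}^{1-2/L}(1+|w|)$. Therefore
$$t(\tau_j)-t(\tau_{j-1})\lesssim\ell^3a_{j-1}^{2/L-1}\int_0^{\tau_j}\frac{ds}{a_{j-1}+s/a_j}\lesssim\ell^4\theta_j.$$
Summing, and using $t(\tau_0)\le\ell^2$, we get $t(\tau_j)\lesssim\ell^4\max_{i\le j}\theta_i$. ∎

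### B.3 Proof of Theorem 6

**Step 1: the counter.** Put $\zeta=1/(N+p)$, and $\rho_k=(2k-3)(2k-1)$ for $2\le k\le N$. The counter chain begins with two *opening* components, of exponents $\zeta$ and $2\zeta$. It continues with components $c_N,c_{N-1},\dots,c_2$, where the exponent of $c_k$ exceeds that of its predecessor by $\rho_k$.

At depth $L$, the bracket in Proposition 5 that belongs to $c_k$ is
$$\phi_k(L)=2\zeta+\sum_{i>k}\rho_i+\tfrac L2\rho_k\ \ge\ 3+2\zeta.$$
A direct computation gives
$$\phi_k(L)-\phi_{k+1}(L)=(2k-1)(2k+1-2L).\tag{8}$$
Let $\xi_L=\phi_L(L)$. The right side of (8) is at least 3 when $k\ge L$. Thus at depth $L$,
$$c_k\text{ has position}\le\xi_L-3\ \text{ if }k>L,\qquad c_k\text{ has position}\ge\xi_L\ \text{ if }k\le L.\tag{9}$$
Equation (8) also gives $\xi_{L+1}-\xi_L=2L-1+\rho_L/2\ge3$. Moreover $\xi_N=O(N^3)$.

**Step 2: the tape.** The tape chain has exponents $j\zeta$ for $1\le j\le\lceil\xi_N/\zeta\rceil$. Its first two components are also called opening components. At depth $L$, component $j$ has position $(j-1+L/2)\zeta$.

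For $2\le k\le N$, let *block $k$* consist of the $p$ smallest indices $j$ with $j\zeta\ge\xi_k-2$. Write them as $j(k,1)<\dots<j(k,p)$. At every depth $L\le N$,
$$\text{the positions of block }k\text{ lie in }[\xi_k-2,\ \xi_k-1]\text{ and are spaced }\zeta\text{ apart.}\tag{10}$$
In both chains, the opening components have positions $L\zeta/2$ and $(1+L/2)\zeta\le1-\zeta$. The blocks and the $c_k$ have positions at least $1+2\zeta$. The total number of components is $q=O(N^3(N+p))$.

**Step 3: the outputs.** Let $\mathbf 1^\perp\subset\mathbb R^3$ be the plane of vectors whose coordinates sum to zero. Fix an orthonormal basis $\alpha,\beta$ of this plane, with neither vector orthogonal to any difference $e_a-e_b$, $a\neq b$. Put $v_j=\alpha$ for tape components and $v_j=\beta$ for counter components.

For each example $i$ we choose a vector $\hat z_i\in\mathbb R^q$. We specify it through the linear function
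$$f_i(u)=\sum_j\hat z_{ij}u_jv_j.$$
Let $y=y_i$, let $y',y''$ be the other two classes, and put $\nu=e_y-e_{y'}$. Let $\bar\alpha=\alpha/(\nu\cdot\alpha)$ and $\bar\beta=\beta/(\nu\cdot\beta)$. Set
$$f_i=O_i+\bar\beta\sum_{k=2}^Nu_{c_k}+\bar\alpha\sum_{k=2}^N\Phi_{k,i},\qquad\Phi_{k,i}=\sum_{s=1}^p\big(\mathbb 1[i\in J_{k,s}]-\mathbb 1[i\in J_{k,s-1}]\big)u_{j(k,s)}.$$

The term $O_i$ uses only the opening components. Let $o\in\mathbf 1^\perp$ be determined by $\nu\cdot o=-(N-\frac32)$ and $o_{y''}=-C_0N$, where $C_0$ is a large absolute constant. Write $o=o_\alpha\bar\alpha+o_\beta\bar\beta$. To obtain $O_i$, multiply each of these two terms by the $u_j$ of an opening component of its chain. Use the first opening component if the coefficient is negative, and the second otherwise.

**Step 4: the training set.** Let $n=r+2q+3$, and let $V$ be the $3\times q$ matrix with columns $v_j$. We first build points $z$, the columns of a matrix $Z$.

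The prescribed examples are $z_i=\eta\hat z_i$. Add one point of each class, chosen so that $\frac1nYZ^\top=\eta V$. All points so far have norm at most $\eta\operatorname{poly}(N,p,r)$. For an inverse polynomial $\eta$, the matrix $nI-\sum zz^\top$ is therefore positive definite. Write it as $2\sum_{a=1}^q\psi_a\psi_a^\top$, and add the $2q$ points $\pm\psi_a$ with label 1.

Now $\frac1nZZ^\top=I$ and $\frac1nYZ^\top=\eta V$. The points are centered, because $\mathbf 1^\top V=0$. Nothing so far depends on $R$.

Finally, put $x=D^{1/2}z$ with $d_j=\eta^2\Lambda^{-2\lambda_j}$, where $\lambda_j$ is the exponent of component $j$. The covariance is $D$, and the $j$-th column of $W^*$ is $\Lambda^{\lambda_j}v_j$. In particular $q\eta^2=\|W^*\|_D^2\le1$. By Proposition 3 the two chains evolve separately, so Proposition 5 applies to each. The output on example $i$ is $\eta^2f_i(u(t))$.

**Step 5: the histories.** Fix $L$, apply Proposition 5 with $\delta=\zeta/4$, and let $\Lambda\to\infty$. All statements in this step hold up to uniform $o(1)$ errors.

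At most one tape component is in transition at any time. Hence $\Phi_{k,i}$ equals $\mathbb 1[i\in J_{k,s}]$ when exactly $s$ components of block $k$ have been learned. During a transition it lies between two consecutive such values. In particular $\Phi_{k,i}\in[0,1]$.

For $\xi\le1$, only $O_i$ contributes to $f_i$. Its negative coefficients are learned before its positive one, and $o_\alpha+o_\beta<0$. Thus $\nu\cdot f_i\le0$, and the margin is at most $0$.

For $\xi\ge1$ we have $O_i=o$, and the other terms are $O(N)$. For large $C_0$, class $y''$ then has the lowest output. The margin is therefore $\eta^2$ times
$$\nu\cdot f_i=\sum_{k=2}^Nu_{c_k}+\sum_{k=2}^N\Phi_{k,i}-\big(N-\tfrac32\big).$$
By (9) and (10) there are three regimes.

- *Before block $L$.* The first sum is at most $N-L$ and the second is at most $L-2$. So $\nu\cdot f_i\le-\frac12$.
- *During block $L$.* The first sum equals $N-L$ and the second equals $L-2+\Phi_{L,i}$. So $\nu\cdot f_i=\Phi_{L,i}-\frac12$.
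- *After block $L$.* The first sum is at least $N-L$ and the second is at least $L-1$. So $\nu\cdot f_i\ge\frac12$.

Let $t_0$ correspond to $\xi=1$. For $s\ge1$, let $t_s$ correspond to the position of $j(L,s)$ plus $\zeta/4$. Each stage lasts at least $\zeta/2$ in $\xi$, which is a factor of at least $\Lambda^{\zeta/N}$ in time. For $\Lambda$ large enough, Definition 2 thus holds with $\gamma=\eta^2/3$ and separation $R$, for all $L\le N$ simultaneously. ∎

### B.4 Proofs of Theorem 7 and Corollary 8

Centering gives $\mathbf 1^\top W^*=0$, so every column of $W^*$ is a multiple of $(1,-1)/\sqrt2$. By Proposition 3 we may work with a single output.

**Part 1.** Let $p_\tau$ be the PCA solution of rank $P(\tau)$. Call $j$ *leading* if $d_j\tau\ge1$, and *trailing* otherwise. For the network of depth $L$ at clock value $\tau$, put $Q_L(\tau)=\tau|g|^2+|w|^2/\tau$. Then
$$\|w-p_\tau\|_D^2=\sum_{\text{leading}}g_j^2/d_j+\sum_{\text{trailing}}d_jw_j^2\le Q_L(\tau).\tag{11}$$
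Hardy's inequality states that $\int_0^\infty\big(\frac1\tau\int_0^\tau F\big)^2d\tau\le4\int_0^\infty F^2$. Applying it to $F=|w'|$ and using (3), we get
$$\int_0^\infty\sum_{L\le N}Q_L(\tau)\,\frac{d\tau}\tau\le C_1,\tag{12}$$
where $C_1$ depends only on $N$. This proves part 1.

**Part 2.** Call $\tau$ *good* if $\sum_LQ_L(\tau)\le\varepsilon^2/6$. At a good clock value, every depth is within $\varepsilon$ of $p_\tau$, by (11). By (12), every interval $[\tau,R_0\tau]$ with $R_0=e^{6C_1/\varepsilon^2}$ contains a good value.

Let $\tau_-=\tau(t)$ for the given network. If $\tau(Rt)\ge R_0\tau_-$, we are done. For $L=1$ this always holds once $R\ge R_0$.

Otherwise $L\ge2$, and by the mean value theorem some $s\in[t,Rt]$ satisfies
$$A_1(s)\le\frac{R_0\tau_-}{(R-1)t}\le\frac{R_0}{R-1}\max_{[0,t]}A_1.$$
Let $\bar w$ be the weights at time $s$. By (2) and (3),
$$1+|\bar w|\le\delta\,(1+\sqrt{\tau_-}),\qquad\delta=(C_2R_0/R)^{1/2},$$
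provided that $\delta\le1$. Here $C_2$ depends only on $N$, and we used $1\le2-2/L\le2$. Hence $|\bar w|\le\delta\sqrt{\tau_-}$.

Choose a good $\tau\in[\tau_-/R_0,\tau_-]$, and let $w,g$ refer to this clock value. The loss is decreasing in time and convex in $w$, so
$$\mathcal E(\bar w)-\mathcal E(p_\tau)\le g\cdot(w-p_\tau)\le\tau|g|^2+|g||w|\le\tfrac32Q_L(\tau).$$
Expanding the quadratic loss around $p_\tau$ and using $\|w^*\|_D\le1$ gives
$$\|\bar w-p_\tau\|_D^2=2\big(\mathcal E(\bar w)-\mathcal E(p_\tau)\big)+2\sum_{\text{trailing}}d_jw_j^*\bar w_j\le\frac{\varepsilon^2}2+\frac{2|\bar w|}{\sqrt\tau}\le\frac{\varepsilon^2}2+2\delta\sqrt{R_0}.$$
This is at most $\varepsilon^2$ when $R\ge16C_2R_0^2/\varepsilon^4$. For a suitable $C_N$, that condition follows from $R\ge e^{C_N/\varepsilon^2}$. ∎

**Proof of Corollary 8.** Suppose that example $i$ precedes example $i'$ in the first order, and follows it in the second. The first network has a window $[t,Rt]$ during which $i$ has margin at least $\gamma$ and $i'$ has margin at most $-\gamma$.

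Apply Theorem 7 to this window with $\varepsilon=\gamma/(6\sqrt n)$. A change of $2\varepsilon$ in $\|\cdot\|_D$ changes each margin by at most $2\sqrt{2n}\,\varepsilon<\gamma/2$. So at some time the second network gives $i$ a margin above $\gamma/2$ and gives $i'$ a negative margin.

In the second order, choose $k$ with $i'\in J_k$ and $i\notin J_k$. By Definition 2, the margin of $i$ is at most $\gamma/4$ until $t_k$, and the margin of $i'$ is at least $\gamma$ from $t_k$ on. This is a contradiction. ∎
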